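# A Four-Point Barrier for Barzilai–Borwein Methods with Arbitrary Fixed Interpolation Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Barzilai–Borwein parameter can be generalized by interpolating the latest iterates at fixed nodes and imposing a weak quasi-Newton equation on the tangent of the curve. We ask whether the resulting gradient method, without line search or trust region, converges on all strictly convex quadratics. We prove that it does so for all nodes and all starting data if and only if at most four points are used. In that case its worst-case R-linear factor is at most $1-1/\kappa$, where $\kappa$ bounds the condition number. For four equidistant points the factor is exactly $(\kappa-1)/(\kappa+1)$. For every larger number of points we construct nodes and starting data for which the method diverges in three variables. On the other hand, the method converges with any number of points when its characteristic polynomial has only real zeros, as happens for the nodes $0,1,2,4,8,\dots$.

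**Key words.** Barzilai–Borwein method, weak quasi-Newton equation, multi-point interpolation, R-linear convergence, variation diminishing

**AMS(2020)** 65K05, 90C20, 90C30

## 1. Introduction

We study the minimization of a smooth function $f:R^n\to R$, and mainly of the quadratic

$$f(x)=\tfrac12x^TAx-d^Tx,\qquad A=A^T,\quad \mu I\preceq A\preceq LI,\tag{1.1}$$

where $0<\mu<L$, by the gradient iteration

$$x_{k+1}=x_k-g_k/\gamma_k,\qquad g_k=\nabla f(x_k).\tag{1.2}$$

Throughout, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and

$$J=[\mu,L],\qquad \kappa=L/\mu,\qquad q=\frac{\kappa-1}{\kappa+1}.$$

The Barzilai–Borwein (BB) method [1] takes $\gamma_{k+1}=s_k^Ty_k/s_k^Ts_k$. In their Scheme I, Zhou, Sun and Zhang [15] pass a parabola through three iterates at equidistant nodes and obtain

$$\gamma_{k+1}=\frac{r_k^Tw_k}{r_k^Tr_k},\qquad r_k=\tfrac32s_k-\tfrac12s_{k-1},\qquad w_k=\tfrac32y_k-\tfrac12y_{k-1}.\tag{1.3}$$

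Such interpolating curves were introduced into quasi-Newton methods by Ford and Moghrabi [8]; see also [7]. The choice of nodes is treated in [15] as a normalization, and convergence is supplied there by a trust region. Yet the construction makes sense for any number of points and any nodes, and the BB method needs no globalization on (1.1). How many points can be used before this property starts to depend on the nodes?

For the BB method on (1.1), Raydan [11] proved convergence, Dai and Liao [5] proved R-linear convergence, and Li and Sun [10] obtained the factor $1-1/\kappa$. Recently, Yang and Yuan [13] showed that the exact worst-case factor is $q$. Convergence is also known for gradient methods with retards [9], for stepsizes with Dai's Property A [4], and for limited memory steepest descent [2, 14].

These analyses rely on the stepsizes responding to the eigencomponents that dominate the recent gradients. The interpolation schemes need not respond in this way. Their vector $r_k$ is a polynomial in $A$ applied to an earlier gradient. The zeros of that polynomial move with the stepsizes and can fall on the dominant eigenvalues. The next step is then decided by negligible components, and it may amplify the dominant ones.

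Our results on (1.1) are as follows.

(i) With at most four points, every choice of fixed nodes gives R-linear convergence, with worst-case factor at most $1-1/\kappa$ and constants independent of $n$ (Theorem 4.7). For four equidistant points the factor is exactly $q$. For (1.3) it is $1/3$ when $3/2\le\kappa\le2$, and $q$ otherwise.

(ii) With five or more points, there are nodes and starting data for which the iteration diverges geometrically on $A=\mathrm{diag}(1,7,13)$ (Theorem 5.1).

(iii) With any number of points, the bound $1-1/\kappa$ holds if the characteristic polynomial of the scheme has only real zeros (Theorem 4.5). This covers the nodes $0,1,2,4,8,\dots$, for which the factor is exactly $q$ when $\kappa$ is large enough.

The use of invariant measures on normalized spectral distributions, and of a weighted mean inequality at the two ends of their support, is taken from [13]. The new part is the control of the steps at which $r_k$ misses the whole dominant spectrum. We treat them by a rigidity argument for four points, and by counting sign changes in the manner of Schoenberg [12] for real zeros.

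Section 2 states the algorithm, and Section 3 determines which schemes arise from interpolation. Section 4 contains the convergence analysis, including a safeguard for arbitrary nodes and a local theorem for nonquadratic functions. Section 5 gives the divergent examples, and Section 6 concludes.

## 2. Algorithm

Fix an integer $m\ge1$ and nodes $0=t_0<t_1<\dots<t_{m+1}$. For $k\ge m$, let $x(\tau)$ and $g(\tau)$ be the polynomials of degree at most $m+1$ with

$$x(-t_j)=x_{k+1-j},\qquad g(-t_j)=g_{k+1-j},\qquad j=0,\dots,m+1.$$

The scheme thus uses $m+2$ points; $m=0$ would give the BB method. With $r_k=x'(0)$ and $w_k=g'(0)$, the weak quasi-Newton equation for the scalar matrix $\gamma_{k+1}I$ is

$$\gamma_{k+1}\,r_k^Tr_k=r_k^Tw_k.\tag{2.1}$$

**Algorithm 2.1** (Multi-Point BB Method)

Step 0. Choose $x_0\in R^n$ and start-up values $\gamma_0,\dots,\gamma_m\in J$. Put $k=0$.

Step 1. Stop if $g_k=0$.

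Step 2. Compute $x_{k+1}$ by (1.2).

Step 3. If $k\ge m$ and $r_k\ne0$, let $\gamma_{k+1}$ be the projection of $r_k^Tw_k/r_k^Tr_k$ onto $J$. If $k\ge m$ and $r_k=0$, take any $\gamma_{k+1}\in J$.

Step 4. Increase $k$ by one and return to Step 1.

**Remark 2.2** On (1.1) we have $w_k=Ar_k$, so the projection is inactive. One may start with Rayleigh quotients of $A$ and keep $\gamma_k$ when $r_k=0$. Then $\mu$ and $L$ need not be known.

A *run* is an infinite sequence (1.2) for some problem (1.1), in any dimension, with $g_0\neq0$, all $\gamma_k\in J$, and (2.1) for all $k\ge m$. Let $M_N$ be the supremum of $\|g_N\|/\|g_0\|$ over all runs. A tail of a run that begins with a nonzero gradient is again a run, so $M_{N+N'}\le M_NM_{N'}$. We define the *worst-case factor*

$$\varrho=\lim_{N\to\infty}M_N^{1/N}=\inf_{N\geq 1}M_N^{1/N}.\tag{2.2}$$

It depends only on $\kappa$ and the nodes. For every $\rho>\varrho$, all runs satisfy $\|g_k\|\le C\rho^k\|g_0\|$, with $C$ depending only on $\rho$, $\kappa$ and the nodes. No such estimate holds for $\rho<\varrho$.

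## 3. Schemes Determined by the Nodes

### 3.1. Arbitrary nodes

Since $r_k$ is linear in the iterates and vanishes when they coincide, we can write

$$r_k=\sum_{j=0}^m(-1)^jc_js_{k-j}.$$

We call $c(z)=\sum_{j=0}^m(-1)^jc_jz^{m-j}$ the *characteristic polynomial*. If $E$ denotes the forward shift of sequences, then $r_{k+m}=c(E)s_k$. Multiplying $c$ by a positive constant does not change the method.

**Theorem 3.1** *For all nodes, $c_0,\dots,c_m$ are positive. Conversely, every vector in $(0,\infty)^{m+1}$ is a positive multiple of the vector $(c_0,\dots,c_m)$ of some nodes.*

**Proof.** We have $(-1)^jc_j=\phi'(0)$, where $\phi$ is the interpolating polynomial equal to $1$ at $-t_0,\dots,-t_j$ and to $0$ at $-t_{j+1},\dots,-t_{m+1}$. By Rolle's theorem, $\phi'$ vanishes inside each of the $m$ node intervals other than $(-t_{j+1},-t_j)$. Since $\deg\phi'\le m$, these are all its zeros and they are simple. Thus $\phi'$ is positive on $(-t_{j+1},-t_j)$ and changes sign $j$ times before $0$. Hence $c_j>0$.

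For the converse, normalize $t_{m+1}=1$. A positive vector $(c_j)$ corresponds to given nodes, up to a factor, exactly when

$$\sum_{j=0}^m(-1)^jc_j\,(t_{j+1}^l-t_j^l)=0,\qquad l=2,\dots,m+1.\tag{3.1}$$

Indeed, a linear functional on polynomials of degree at most $m+1$ is a multiple of the derivative at $0$ if and only if it annihilates $1,\tau^2,\dots,\tau^{m+1}$.

Let $U$ be the set of positive vectors for which (3.1) has a strictly increasing solution. It is nonempty by the first part. The Jacobian of (3.1) with respect to $t_1,\dots,t_m$ has entries $(-1)^{j-1}(c_{j-1}+c_j)\,l\,t_j^{l-1}$. This is a nonsingular scaled Vandermonde matrix, so $U$ is open.

Let a positive vector be a limit of vectors in $U$. By compactness it satisfies (3.1) with some $0=t_0\le\dots\le t_{m+1}=1$. The step function $\Phi$ equal to $(-1)^jc_j$ on $(t_j,t_{j+1})$ then satisfies $\int_0^1\Phi(t)\,t\,Q(t)\,dt=0$ for all polynomials $Q$ of degree at most $m-1$. If two nodes coincided, $\Phi$ would change sign at most $m-1$ times, and a $Q$ with the same signs would make the integral positive. So $U$ is also closed in the connected set $(0,\infty)^{m+1}$, and hence equals it. □

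In particular, every real zero of $c$ is positive.

### 3.2. Equidistant nodes

For $t_j=j$ we obtain the backward differentiation formulas. The case $m=1$ is (1.3), and the zero of $c$ is $1/3$. For $m=2$,

$$c(z)=\tfrac16(11z^2-7z+2).$$

Its zeros $Re^{\pm i\vartheta}$ satisfy $2\cos2\vartheta=5/22$. This is not an algebraic integer, so $\vartheta/\pi$ is irrational.

### 3.3. Doubling nodes

The nodes $0,1,2$ of (1.3) can also be continued geometrically.

**Theorem 3.2** *If $t_j=2^{j-1}$ for $j=1,\dots,m+1$, then all zeros of $c$ are real and lie in $(0,1/2)$.*

**Proof.** Write $r_k=\sum_{j=0}^{m+1}a_jx_{k+1-j}$ and put $\ell(w)=\sum_ja_jw^j=(1-w)w^mc(1/w)$. Exactness on $\tau^l$ gives $\ell(2^l)=\ell(0)$ for $l=2,\dots,m+1$. Since $\ell(1)=0$, the polynomial $\ell$ is a nonzero multiple of $G(w)-G(1)$, where

$$G(w)=w\prod_{l=2}^{m+1}(1-2^{-l}w),\qquad 0<G(1)<1.$$

We have $G(2)/G(1)=(1-2^{-m-1})^{-1}>1$ and $G(4)=0$. So, besides $1$, the polynomial $\ell$ has a zero in $(2,4)$.

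Let $i$ be odd with $3\le i\le m$, and put $w=3\cdot2^{i-1}\ge12$. The factors of $G(w)$ with $l=i,i-1,\dots,2$ are $-\frac12,-2,-5,\dots$. Their number is even and their product is at least $1$. The factors with $l>i$ are $\frac14,\frac58,\frac{13}{16},\dots$, and their product is at least

$$\tfrac14\cdot\tfrac58\cdot\left(1-\tfrac3{16}-\tfrac3{32}-\cdots\right)=\tfrac{25}{256}.$$

Hence $G(w)>1$, and $\ell$ has two zeros in $(2^i,2^{i+1})$. If $m$ is even, then $G(w)\to+\infty$ as $w\to+\infty$, which gives one more zero beyond $2^{m+1}$. We have found all $m+1$ zeros of $\ell$, and those other than $1$ exceed $2$. □

## 4. Convergence Analysis

### 4.1. Reduction to a stationary sequence

We begin with lower bounds. The first one adapts the balanced two-eigenvalue orbit of the BB method [10, 13].

**Lemma 4.1** *For all nodes, $\varrho\ge q$. Moreover, $\varrho\ge\psi$ for every real zero $\psi\le1-1/\kappa$ of $c$.*

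**Proof.** If $\gamma_k\equiv\gamma$, then $r_{k+m}=c(I-A/\gamma)s_k$. Take $A=\gamma\,\mathrm{diag}(1-t,1+t)$ with $t>0$ and $c(\pm t)\ne0$, and let $g_0=(1/c(t),1/c(-t))^T$. The two components of each $r_k$ have equal modulus, so (2.1) holds, and $\|g_k\|=t^k\|g_0\|$. Taking $\gamma=(\mu+L)/2$ and $t\uparrow q$ gives $\varrho\ge q$.

If $\psi<1-1/\kappa$, take $\gamma=\mu/(1-\psi)\in(\mu,L)$ and a small $t$, and add a third eigenvalue $\mu$ with a nonzero gradient component. This component is multiplied by $\psi$ at each step and does not appear in $r_k$. If $\psi=1-1/\kappa$, take $n=1$, $A=\mu$ and $\gamma_k\equiv L$, so that $r_k\equiv0$. □

Along a run, $r_{k+m}=-\pi_k(A)g_k$, where

$$\pi_k(\lambda)=\sum_{i=0}^m\frac{(-1)^{m-i}c_{m-i}}{\gamma_{k+i}}\prod_{l=0}^{i-1}\Big(1-\frac{\lambda}{\gamma_{k+l}}\Big)$$

has degree exactly $m$. For $g_k\ne0$, let $\nu_k$ be the probability measure on $J$ that gives each eigenvalue of $A$ its share of $\|g_k\|^2$. Put $h_k=\int(1-\lambda/\gamma_k)^2d\nu_k$. Then $h_k=\|g_{k+1}\|^2/\|g_k\|^2$, and

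$$h_k\,d\nu_{k+1}=(1-\lambda/\gamma_k)^2\,d\nu_k,\tag{4.1}$$

$$\int(\lambda-\gamma_{k+m+1})\,\pi_k(\lambda)^2\,d\nu_k=0.\tag{4.2}$$

The next lemma follows the approach of [13]. It uses the ergodic decomposition, Birkhoff's theorem and the two-sided extension of a stationary sequence (see [6]).

**Lemma 4.2** *There are a stationary ergodic random sequence $(\nu_k,\gamma_k)_{k\in\mathbb Z}$ of probability measures on $J$ and numbers in $J$ satisfying (4.1) and (4.2), and a nonrandom compact set $S\subset J$, such that almost surely every $\nu_k$ has support $S$, and*

$$\log\varrho\le\mathbb E\log|1-\lambda/\gamma_0|\qquad\text{for every }\lambda\in S.\tag{4.3}$$

**Proof.** Give the probability measures on $J$ the weak topology. The set $\Omega$ of sequences $(\nu_k,\gamma_k)_{k\ge0}$ satisfying (4.1) and (4.2) is closed in a compact metrizable product space, and the shift maps it into itself.

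For $N\ge m$, choose a run with $\|g_N\|^2\ge\frac12\varrho^{2N}\|g_0\|^2>0$. Its terms with $k\le N$ extend to an element of $\Omega$, because (4.1) is always solvable for $\nu_{k+1}$ and (4.2) for $\gamma_{k+m+1}\in J$. Let $\mathbb P_N$ be the average of the point masses at the first $N$ shifts of this element, starting with the element itself. Then

$$\int\log h_0\,d\mathbb P_N\ge2\log\varrho-N^{-1}\log2.$$

The function $\log h_0$ is upper semicontinuous and bounded above. Hence a weak limit point of $\{\mathbb P_N\}$ is an invariant measure with $\mathbb E\log h_0\ge2\log\varrho$. One of its ergodic components satisfies the same inequality, and we take the two-sided extension of that component.

Since $\varrho>0$, all $h_k$ are positive almost surely. For an open interval $I$, (4.1) shows that $\nu_k(I)=0$ implies $\nu_{k+1}(I)=0$. By ergodicity, the event $\nu_0(I)=0$ has probability $0$ or $1$. Applying this to all intervals with rational endpoints shows that the support is a nonrandom set $S$.

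Let $I$ be a bounded open interval containing $\lambda\in S$. By (4.1),

$$\nu_N(I)\prod_{k=0}^{N-1}h_k\le\prod_{k=0}^{N-1}\sup_{t\in I}(1-t/\gamma_k)^2.$$

The variables $\nu_N(I)$ are positive and identically distributed, so $N^{-1}\log\nu_N(I)\to0$ in probability. Birkhoff's theorem now gives $\log\varrho\le\mathbb E\log\sup_{t\in I}|1-t/\gamma_0|$. Shrinking $I$ to $\lambda$ yields (4.3) by monotone convergence. □

We fix such a sequence and put $a=\min S$, $b=\max S$. By (4.3), almost surely no $\gamma_k$ equals $a$ or $b$.

Call the index $k$ *blind* if $\pi_k$ vanishes on $S$. If $k$ is not blind, then $\int\pi_k^2d\nu_k>0$, and (4.2) gives $\gamma_{k+m+1}\in[a,b]$. Therefore the probabilities

$$p_-=\mathbb P(\gamma_0<a),\qquad p_+=\mathbb P(\gamma_0>b),\qquad p_0=\mathbb P(0\text{ is blind})$$

satisfy

$$p_-+p_+\le p_0.\tag{4.4}$$

For $\lambda\in\{a,b\}$ and $k\in\mathbb Z$, define nonzero numbers by

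$$u_0(\lambda)=1,\qquad u_{k+1}(\lambda)=(1-\lambda/\gamma_k)u_k(\lambda),\qquad e_k(\lambda)=u_k(\lambda)/\gamma_k.$$

Then $c(E)e_k(\lambda)=\pi_k(\lambda)u_k(\lambda)$, so

$$c(E)e_k(a)=c(E)e_k(b)=0\qquad\text{whenever $k$ is blind.}\tag{4.5}$$

**Lemma 4.3** *If $p_-=0$, then $\varrho\le1-1/\kappa$. If in addition $p_+\le\kappa/(\kappa+1)$, then $\varrho\le q$.*

**Proof.** The first claim is (4.3) with $\lambda=a$, since $a\le\gamma_0\le L$. For the second, put

$$F(\gamma)=\frac{b\,|1-a/\gamma|+a\,|1-b/\gamma|}{a+b},\qquad \xi=\frac{b-a}{b+a}\le q,\qquad \xi'=1-\frac{1+\xi}{\kappa}.$$

By (4.3) at $a$ and $b$ and the concavity of the logarithm, $\varrho\le\mathbb EF(\gamma_0)$. On $[a,b]$ we have $F=\xi$. On $(b,L]$ we have $F(\gamma)=1-(1+\xi)a/\gamma\le\xi'$. Since $\xi\le q$ is equivalent to $\xi\le\xi'$,

$$\varrho\le(1-p_+)\xi+p_+\xi'\le\frac{\xi+\kappa\xi'}{\kappa+1}=q.\qquad\square$$

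### 4.2. Characteristic polynomials with real zeros

For real zeros we show that each blind index needs, on average, one short step with $\gamma_k>b$. By (4.4), this leaves no room for long steps with $\gamma_k<a$.

For a finite real sequence $v$, let $V(v)$ be the largest $l$ for which there are indices $i_1<\dots<i_l$ and alternating signs $\epsilon_j=\pm1$ with $\epsilon_jv_{i_j}\ge0$. The number of zero entries is at most $V(v)$. If there are none, $V(v)-1$ is the number of sign changes. The following is the simplest case of the classical variation diminishing property [12].

**Lemma 4.4** *Let $\psi>0$, $v=(v_0,\dots,v_N)$, and $v'_k=v_{k+1}+\psi v_k$ for $0\le k<N$. Then $V(v')\le V(v)$.*

**Proof.** Suppose $\epsilon_jv'_{k_j}\ge0$ for $k_1<\dots<k_l$ and alternating signs. If $\epsilon_jv_{k_j}\ge0$, put $i_j=k_j$. Otherwise put $i_j=k_j+1$, in which case $\epsilon_jv_{i_j}>0$. Clearly $i_j\le i_{j+1}$. Equality would give both $\epsilon_jv_{i_j}>0$ and $-\epsilon_jv_{i_j}\ge0$. So the indices $i_j$ increase strictly. □

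**Theorem 4.5** *Let $m\ge1$ and suppose that all zeros of $c$ are real. Then $q\le\varrho\le1-1/\kappa$ for every $\kappa>1$. If all zeros are also less than $1$, there is a $\kappa_0$, depending only on the nodes, such that $\varrho=q$ for $\kappa\ge\kappa_0$.*

**Proof.** Let $\psi_1,\dots,\psi_m>0$ be the zeros, and put $v_k=(-1)^ke_k(b)$. This sequence has no zero entry, and $v_kv_{k+1}<0$ exactly when $\gamma_k>b$. By (4.5), the sequence $(E+\psi_1)\cdots(E+\psi_m)v$ vanishes at every blind index. Applying Lemma 4.4 $m$ times to $(v_0,\dots,v_{N+m-1})$, we obtain

$$\#\{0\le k<N:\ k\text{ is blind}\}\le1+\#\{0\le k<N+m-1:\ \gamma_k>b\}.$$

Taking expectations, dividing by $N$ and letting $N\to\infty$ gives $p_0\le p_+$. Hence $p_-=0$ by (4.4), and Lemmas 4.1 and 4.3 prove the first claim.

Now let all zeros be less than $1$. There are $K\ge1$ and $\zeta\in(0,1)$, depending only on $c$, such that every solution of $c(E)e=0$ satisfies $|e_k|\le K\zeta^k\max_{0\le i<m}|e_i|$ for $k\ge0$. Let $T$ be the least positive integer with $\kappa K\zeta^T\le\exp(-1)$. Then $T=O(\log\kappa)$, so $4T\le\kappa-1$ for all large $\kappa$.

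Suppose $\varrho>q$ for such a $\kappa$. Lemma 4.3 and (4.4) give $p_0>\kappa/(\kappa+1)$. Thus the indices $0,\dots,T-1$ are all blind with probability at least $1-T/(\kappa+1)\ge1/2$. Since $p_-=0$, we have $0<u_k(a)\le1$ for $k\ge0$. On the event just described, (4.5) therefore gives

$$u_T(a)\le L\,e_T(a)\le\kappa K\zeta^T\le\exp(-1).$$

By (4.3), $T\log\varrho\le\mathbb E\log u_T(a)\le-1/2$. Hence $\log\varrho\le-2/(\kappa-1)\le\log q$, a contradiction. □

By Theorem 3.2, both conclusions hold for the doubling nodes with any number of points. The first conclusion allows zeros of any size. So Dahlquist's root condition for linear multistep formulas [3] is not necessary for convergence here.

### 4.3. Schemes with at most four points

With four points the zeros may be nonreal, and the count above is unavailable. Instead, we show that repeated blindness at two eigenvalues is very rigid.

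**Lemma 4.6** *If $m\le2$ and $\varrho>q$, then almost surely every index is blind.*

**Proof.** By (4.4) and Lemma 4.3, $p_0>0$. Since $\deg\pi_k=m$, the set $S$ has at most $m$ points. If $S=\{a\}$, an index $k$ that is not blind gives $\gamma_{k+m+1}=a$, which has probability zero.

It remains to treat $m=2$ and $S=\{a,b\}$ with $a<b$. Normalize $c(z)=z^2-\sigma z+\omega$, where $\sigma,\omega>0$. Multiplying $\pi_k$ by $\gamma_k\gamma_{k+1}\gamma_{k+2}$, we see that $k$ is blind exactly when

$$(\gamma_k-\lambda)(\gamma_{k+1}-\lambda)-\sigma\gamma_{k+2}(\gamma_k-\lambda)+\omega\gamma_{k+1}\gamma_{k+2}\equiv(\lambda-a)(\lambda-b).\tag{4.6}$$

Comparing the coefficients of $\lambda$, and evaluating at $\lambda=\gamma_k$, we get

$$\gamma_k+\gamma_{k+1}-\sigma\gamma_{k+2}=a+b,\tag{4.7}$$

$$\omega\gamma_{k+1}\gamma_{k+2}=(\gamma_k-a)(\gamma_k-b).\tag{4.8}$$

The left side of (4.8) is positive. Hence

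$$k\text{ is blind}\ \Longrightarrow\ \gamma_k\notin[a,b]\ \Longrightarrow\ k-3\text{ is blind}.$$

The first and last events have the same probability, so all three coincide almost surely. The blind indices therefore form a union of residue classes modulo $3$. By ergodicity the number of these classes is almost surely constant, and it is not zero.

Suppose there is one class. If $k$ is blind, then $k+1$ is not, so $\gamma_{k+1}\le b$, and (4.7) gives $\gamma_k>a$. Thus $p_-=0$ and $p_+=1/3$. Lemma 4.3 gives $\varrho\le q$, contrary to the assumption.

So there are at least two classes. Then, for some $i$, both $k$ and $k+1$ are blind whenever $k\equiv i\pmod3$. For such $k$ put $X=\gamma_k$ and $Y=\gamma_{k+3}$. Subtracting (4.7) at $k$ from (4.7) at $k+1$ gives $\gamma_{k+2}-X=\sigma(Y-\gamma_{k+2})$. Doing the same with (4.8), and using (4.7), gives

$$\omega\gamma_{k+2}(Y-\gamma_{k+1})=(\gamma_{k+1}-X)(X+\gamma_{k+1}-a-b)=\sigma\gamma_{k+2}(\gamma_{k+1}-X).$$

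Therefore

$$\gamma_{k+1}=\frac{\sigma X+\omega Y}{\sigma+\omega},\qquad\gamma_{k+2}=\frac{X+\sigma Y}{1+\sigma}.\tag{4.9}$$

Substitution into (4.7) and into the constant term of (4.6) yields

$$\alpha X+\beta Y=a+b,\qquad\alpha=\frac1{1+\sigma}+\frac{\sigma}{\sigma+\omega},\quad\beta=\frac{\omega}{\sigma+\omega}-\frac{\sigma^2}{1+\sigma},\tag{4.10}$$

$$\sigma X^2+(\omega^2+\omega+\sigma\omega-\sigma^3)XY+\sigma\omega^2Y^2=ab(1+\sigma)(\sigma+\omega).\tag{4.11}$$

Assume that the bounded sequence $(\gamma_{i+3j})_{j\in\mathbb Z}$ is not constant. By (4.10), its successive differences satisfy $\alpha D_j+\beta D_{j+1}=0$, with $\alpha>0$. Boundedness in both directions forces $|\beta|=\alpha$. The case $\beta=-\alpha$ gives an unbounded arithmetic progression. So $\beta=\alpha$, and the sequence alternates between two distinct positive values.

Both $(X,Y)$ and $(Y,X)$ then satisfy (4.11), which forces $\omega=1$. But $\omega=1$ gives $\alpha=1$ and $\beta=1-\sigma\ne\alpha$, a contradiction.

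Hence $(\gamma_{i+3j})$ is constant. By (4.9), so is $(\gamma_k)$. Then $\pi_k$ does not depend on $k$, and every index is blind. □

**Theorem 4.7** *Let $m\in\{1,2\}$. For all nodes and all $\kappa>1$,*

$$q\le\varrho\le1-1/\kappa.$$

*(i) If the zeros of $c$ are real, then $\varrho=\max\big(\{q\}\cup\{\psi:\ c(\psi)=0,\ \psi\le1-1/\kappa\}\big)$.*

*(ii) If the zeros are $Re^{\pm i\vartheta}$ with $\vartheta/\pi$ irrational, then $\varrho=q$.*

**Proof.** The lower bounds come from Lemma 4.1, so we may assume $\varrho>q$. Write $u_k=u_k(a)$ and $e_k=e_k(a)$. By Lemma 4.6, (4.5), (4.3) and Birkhoff's theorem, there is a realization such that, for all $k\in\mathbb Z$,

$$c(E)e_k=0,\qquad u_k-u_{k+1}=ae_k,\qquad\frac{u_{k+1}}{u_k}\le1-\frac1\kappa,\tag{4.12}$$

and $\varrho\le\lim_{k\to\infty}|u_k|^{1/k}$. In particular, $(E-1)c(E)u=0$.

*Real zeros.* Here $u_k$ is a sum of terms $Q(k)\psi^k$, where $Q$ is a polynomial and $\psi>0$ is $1$ or a zero of $c$. As $k\to\infty$, the ratio $u_{k+1}/u_k$ tends to the largest $\psi$ present. By (4.12) this $\psi$ is at most $1-1/\kappa$, so it is a zero of $c$. Since $\varrho\le\psi$, (i) follows.

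*Nonreal zeros.* Write them as $Re^{\pm i\vartheta}$. Their sum is positive, so we can take $0<\vartheta<\pi/2$. The sequence $e_k$ is a nonzero multiple of $R^k\sin(\chi+k\vartheta)$ for some $\chi$. The ratio $e_{k+1}/e_k=(\gamma_k-a)/\gamma_{k+1}$ is bounded, so the angles $\chi+k\vartheta$ are not dense modulo $\pi$. This proves (ii).

It remains to consider $\vartheta=l\pi/p$, with coprime positive integers $l$ and $p>2l$. Then $|e_{k+p}|=R^p|e_k|$, so $\varrho\le R$. We show that $R\le1-1/\kappa$. After changing the signs of $u$ and $e$ if necessary,

$$u_k=K+BR^k\sin\phi_k,\qquad\phi_k=\phi_0+k\vartheta,\qquad K\ge0,\quad B>0.$$

On the interval $I=[0,(\pi-\vartheta)/2]$ we have $0\le\sin\phi\le\sin(\phi+\vartheta)$. Its length is $(p-l)\pi/(2p)\ge\pi/p$.

If $R\ne1$, then $u_k=\gamma_ke_k$ tends to zero as $k\to+\infty$ or as $k\to-\infty$. Hence $K=0$. Modulo $\pi$ the angles $\phi_k$ have spacing $\pi/p$, so one of them lies in $I$. For that index, $R\le u_{k+1}/u_k\le1-1/\kappa$.

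Finally, we exclude $R=1$. In that case no $\phi_k$ lies in $I$ modulo $2\pi$, since this would give $0<u_k\le u_{k+1}$. Modulo $2\pi$ the spacing is $\pi/p$ for odd $l$ and $2\pi/p$ for even $l$. So $l$ is even and $p-l<4$, which leaves only $\vartheta=2\pi/5=72^\circ$.

Some $\phi_j$ then lies in $(54^\circ,72^\circ)$ modulo $360^\circ$. This gives $u_{j-1}<u_j$ and $u_{j+2}>u_{j+3}$. Since $u_k-u_{k+1}$ has the sign of $u_k$, we get $u_{j-1}<0<u_{j+2}$. This contradicts $\sin\phi_{j+2}<-\sin18^\circ<\sin\phi_{j-1}$. □

Combining Theorem 4.7 with Section 3.2 gives the exact factors for equidistant nodes.

**Corollary 4.8** *For the scheme (1.3), $\varrho=1/3$ if $3/2\le\kappa\le2$, and $\varrho=q$ for all other $\kappa>1$. For four equidistant points, $\varrho=q$ for all $\kappa>1$.*

### 4.4. A safeguard and nonquadratic functions

Blind indices are the only obstacle to the bound $q$, and a simple test removes them.

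**Theorem 4.9** *Fix any $m\ge1$, any nodes and $\delta>0$. Modify Step 3 by taking the BB parameter whenever $\|r_k\|<\delta\|s_{k-m}\|$. Then the worst-case factor (2.2) of the modified method on (1.1) is at most $q$.*

**Proof.** We may assume that the factor is positive. In the definition of $\Omega$, replace (4.2) by the following closed condition: either (4.2) holds and $\int\pi_k^2d\nu_k\ge\delta^2/\gamma_k^2$, or $\gamma_{k+m+1}=\int\lambda\,d\nu_{k+m}$. Finite segments can always be continued by the second alternative, so the proof of Lemma 4.2 applies. Both alternatives give $\gamma_{k+m+1}\in[a,b]$. Thus $p_-=p_+=0$, and the proof of Lemma 4.3 gives the bound. □

The last theorem of this section uses a finite-horizon comparison with the quadratic model, as in [5, 13].

**Theorem 4.10** *Let $f$ be twice continuously differentiable near a stationary point $x^*$, and let the spectrum of $\nabla^2f(x^*)$ lie in $J$. Suppose $\varrho<1$, which holds if $m\le2$ or if $c$ has only real zeros. For each $\rho\in(\varrho,1)$ there are $C,\varepsilon>0$ such that Algorithm 2.1, with its projection onto $J$, satisfies*

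$$\|x_k-x^*\|\le C\rho^k\|x_0-x^*\|\qquad\text{whenever }\|x_0-x^*\|\le\varepsilon.$$

**Proof.** Choose $N$ with $M_N<\rho^N$. Near $x^*$, the quantities $\|\nabla f(x)\|$ and $\|x-x^*\|$ are comparable. Since $\gamma_k\ge\mu$, there is a $C_1$ with $\|x_k-x^*\|\le C_1\|x_0-x^*\|$ for $k\le N$ and all $x_0$ close to $x^*$.

We claim that $\|g_N\|\le\rho^N\|g_0\|$ for all $x_0$ sufficiently close to $x^*$, uniformly in the start-up values and the choices in Step 3. Otherwise, take violating sequences with $x_0\to x^*$. Along a subsequence, $\gamma_k$ and $(x_k-x^*)/\|x_0-x^*\|$ converge for every $k\le N$.

The limits satisfy (1.2) for the quadratic with Hessian $\nabla^2f(x^*)$. If the limiting $r_k$ is nonzero, the quotient in Step 3 tends to a Rayleigh quotient in $J$, so (2.1) holds in the limit. If it is zero, (2.1) holds trivially. The limit is therefore the beginning of a run with $\|g_N\|\ge\rho^N\|g_0\|$, contradicting $M_N<\rho^N$.

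Applying the claim to successive blocks of $N$ steps proves the theorem. □

## 5. Divergence with Five or More Points

In the following examples, two decaying components generate a cycle of stepsizes, while a third component grows and never appears in $r_k$.

**Theorem 5.1** *For every $m\ge3$ there are nodes and a number $\xi>0$ with the following property. Let $A=\mathrm{diag}(1,7,13)$, $J=[1,13]$, and $g_0=(1,\eta,\xi)^T$ with any $\eta\ne0$. Let the start-up values be $12,2,12,2,\dots$. Then Algorithm 2.1 has $r_k\ne0$ for all $k\ge m$, and*

$$\|g_{2k}\|\ge|\eta|\,(25/24)^k\qquad\text{for all }k\ge0.$$

**Proof.** Let $\psi=(25+\sqrt{2089})/24\approx2.946$ be the positive root of $24\psi^2-50\psi-61=0$. This equation is equivalent to the second equality in

$$\xi:=\sqrt{11}\,\frac{11-2\psi}{1+2\psi}=\sqrt{11}\,\frac{12\psi-1}{11+12\psi}.\tag{5.1}$$

Define

$$c(z)=\Big(z^2+\frac{25}{24}\Big)\times\begin{cases}(z-\psi)(z^2+1)^{(m-3)/2},&m\text{ odd},\\[1mm] \big(z^2-2\psi z+\frac{11}{24}\big)(z^2+1)^{(m-4)/2},&m\text{ even}.\end{cases}$$

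All coefficients of $(-1)^mc(-z)$ are positive. By Theorem 3.1, $c$ is a positive multiple of the characteristic polynomial of some nodes.

Consider (1.2) with $\gamma_k=12$ for even $k$ and $\gamma_k=2$ for odd $k$. Two steps multiply $g_k$ and $s_k$ by

$$(I-A/2)(I-A/12)=\mathrm{diag}\Big(\frac{11}{24},-\frac{25}{24},\frac{11}{24}\Big).$$

This gives the stated growth. It remains to check that $r_{k+m}$ is nonzero and has Rayleigh quotient $\gamma_{k+m+1}$ for every $k\ge0$.

The factor $z^2+25/24$ annihilates the second component of $(s_k)$. On the other two components, $E^2$ acts as multiplication by $11/24$. Modulo $z^2-11/24$, the polynomial $c$ is a positive multiple of $z-\psi$ for odd $m$, and of $z(z-\psi)$ for even $m$.

Put $j=k$ for odd $m$ and $j=k+1$ for even $m$, so that $\gamma_{k+m+1}=\gamma_j$. The first and third components of $r_{k+m}$ are then a common positive multiple of those of

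$$s_{j+1}-\psi s_j=\gamma_{j+1}^{-1}\big((\gamma_j-\psi\gamma_{j+1})I-A\big)s_j.$$

For even $j$, these components of $s_j$ are proportional to $(1,\xi)$. By (5.1), $r_{k+m}$ is a nonzero multiple of

$$\big(11-2\psi,\ 0,\ -(1+2\psi)\xi\big)=(11-2\psi)\,(1,0,-\sqrt{11}).$$

Its Rayleigh quotient is $(1+143)/12=12=\gamma_j$.

For odd $j$, these components of $s_j$ are proportional to $(11,-\xi)$. By (5.1), $r_{k+m}$ is a nonzero multiple of

$$\big(11(1-12\psi),\ 0,\ (11+12\psi)\xi\big)=\sqrt{11}\,(12\psi-1)\,(-\sqrt{11},0,1).$$

Its Rayleigh quotient is $(11+13)/12=2=\gamma_j$. By induction, Algorithm 2.1 generates exactly this sequence. □

## 6. Conclusion

Theorems 4.7 and 5.1 show that four is the largest number of points for which the interpolation construction converges on all strictly convex quadratics, whatever the fixed nodes and starting data. With more points, convergence can still be guaranteed by the doubling nodes or by the safeguard of Theorem 4.9.

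The divergent examples use specially chosen nodes, eigenvalues and starting data, and we do not claim that divergence is typical. Two questions about the unsafeguarded method with five or more points remain open: whether it always converges for equidistant nodes, and whether the nodes that admit divergence form a null set.
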